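# THE EXACT CONVERGENCE RATE OF OCBA+ AND OCBAR UNDER EXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Ranking and Selection algorithms OCBA+ and OCBAR allocate a fraction $\alpha_0$ of the budget $T$ equally, and allocate the rest sequentially using sample means and variances. We ask what the sequential stage contributes when the outputs are light-tailed but not normal. If no design is sub-Gaussian, the probability of false selection (PFS) decays at the rate of the *worst* static allocation compatible with the initial stage. With three or more designs, this is the rate obtained by discarding the remaining budget, and we characterize exactly when it occurs. We also find the order of the gain that remains. Under exponential tails, the sequential stage multiplies the PFS by $\exp(-\Theta(T^{3/4}))$ for OCBA+ and by $\exp(-\Theta(T^{4/5}))$ for OCBAR. A cap on the variance estimates restores an exponential gain.

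## 1 INTRODUCTION

Fixed budget Ranking and Selection (R&S) asks how to divide $T$ simulation runs among $K$ designs in order to find the one with the largest mean. The Optimal Computing Budget Allocation (OCBA) algorithm of Chen et al. 2000 uses ratios that depend only on means and variances. Wu and Zhou 2018a showed for two normal designs that a constant initial sample size makes its PFS decay sub-exponentially. They proposed two fully sequential algorithms, OCBA+ and OCBAR, whose initial sample size is proportional to $T$, and proved an exponential bound on their PFS. That bound uses only the initial samples. It therefore leaves open what the other $(1-\alpha_0)T$ runs achieve, and which of the two algorithms uses them better.

Wu and Zhou 2018b extended the negative result to any number of normal designs and computed large deviations (LD) rates for simplified two-design algorithms. The closest recent work is Li and Wan 2026. They characterize when convergence to a prescribed allocation forces a zero LD rate, and classify normal models and one-parameter exponential families. They also show that a linear initial stage, followed by tracking of the rate-optimal ratios, can beat equal allocation when $K\ge3$.

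In practice, the OCBA ratios are also applied to outputs with exponential tails, such as sojourn times in queues. Static analysis supports this: a misspecified normal model costs some efficiency (Glynn and Juneja 2004), but two-moment allocations can be nearly optimal when the means are close (Shin et al. 2018). We show that estimating these ratios causes a different loss, which persists however close the means are. Our contributions are as follows.

1. We find the exact LD rate of OCBA+ and OCBAR for any number of light-tailed designs that are not sub-Gaussian. For $K\ge3$ it is $\alpha_0$ times the rate of equal allocation, and we give a necessary and sufficient condition for this collapse.
2. For tails of order $\exp(-z^\gamma)$, $1\le\gamma<2$, we show that the sequential stage lowers $\log\mathrm{PFS}$ by an amount of order $T^{3\gamma/(2\gamma+2)}$ under OCBA+ and $T^{4\gamma/(3\gamma+2)}$ under OCBAR. Thus OCBAR is eventually better on every such instance with $K\ge3$.
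3. We show that no consistent variance estimator avoids the collapse, whereas a capped estimator does.

## 2 PROBLEM SETUP

Design $i\in\{1,\dots,K\}$ produces outputs $X_{i1},X_{i2},\dots$ with law $P_i$, mean $\mu_i$ and variance $\sigma_i^2$. Its first $m$ outputs have sample mean $\bar X_{i,m}$, sample variance $S_{i,m}^2$ and mean absolute deviation
$$D_{i,m}:=\frac1m\sum_{r=1}^m|X_{ir}-\bar X_{i,m}|\le S_{i,m}.$$
Let $\Lambda_i(\theta):=\log\mathbb Ee^{\theta X_{i1}}$ and $I_i(x):=\sup_\theta\{\theta x-\Lambda_i(\theta)\}$.

**Assumption 1**

1. All outputs are independent, the laws $P_i$ have no atoms, and $\mu_1>\mu_j$ for all $j\ne1$.
2. Each $\Lambda_i$ is finite near $0$. Every $x\in\mathcal X:=[\min_j\mu_j,\mu_1]$ equals $\Lambda_i'(\theta)$ for some $\theta$ in the interior of $\{\Lambda_i<\infty\}$.

The second condition is standard in LD analysis. It holds, for example, if all the laws are normal or Laplace, or if all are gamma or Weibull with shape at least one. We call design $i$ *sub-Gaussian* if $\mathbb E\exp(\theta X_{i1}^2)<\infty$ for some $\theta>0$.

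Under Assumption 1, $I_i$ is smooth and strictly convex on $\mathcal X$ and vanishes only at $\mu_i$. For $x\in\mathcal X$, the tilted law
$$P_i^x(dz):=\exp\{I_i(x)+I_i'(x)(z-x)\}\,P_i(dz)\tag{1}$$
has mean $x$ and Kullback–Leibler divergence $\mathrm{KL}(P_i^x\|P_i)=I_i(x)$. By compactness, there is $h>0$ such that
$$\max_i\sup_{x\in\mathcal X}\int e^{h|z|}P_i^x(dz)<\infty.\tag{2}$$

For $j\neq1$ and $p,q>0$, let
$$g_j(p,q):=\min_x\{pI_1(x)+qI_j(x)\}.$$
The minimizer $y_j(p,q)$ lies in $(\mu_j,\mu_1)$ and is a continuous function of $q/p$. A static allocation with fractions $w$ has LD rate $G(w):=\min_{j\ne1}g_j(w_1,w_j)$ (Glynn and Juneja 2004). In particular, equal allocation has rate
$$R_{\rm EA}=\Gamma/K,\qquad \Gamma:=\min_{j\ne1}g_j(1,1).$$

We call $j\ne1$ a *rival* if $g_j(1,1)=\Gamma$, and then write $x_j:=y_j(1,1)$. A design $k\ne1$ is a *bystander* if there is a rival other than $k$. When the rival is unique, the bystanders are the remaining $K-2$ inferior designs.

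For a rival $j$ and $k\notin\{1,j\}$ we have $\mu_k<x_j$, since otherwise $g_k(1,1)\le I_1(\mu_k)\le I_1(x_j)<\Gamma$. We may therefore fix $\eta>0$ such that
$$\mu_k\le x_j-4\eta\quad\text{for every rival }j\text{ and every }k\notin\{1,j\}.\tag{3}$$

Throughout, an *algorithm* first simulates each design $n:=\lfloor aT\rfloor$ times, where $a:=\alpha_0/K$ and $\alpha_0\in(0,1)$. It then continues adaptively until $T$ runs are spent, and selects the largest sample mean. We write $\mathrm{PFS}(T)$ for the probability that it misses design 1. We write $\mathrm{PFS}_0(T)$ for the same probability when the selection is made right after the initial stage.

The worst static allocation compatible with the initial stage has rate
$$R_{\min}:=\min\Big\{G(w):\sum_iw_i=1,\ \min_iw_i\ge a\Big\}.$$
For $K\ge3$, monotonicity of $g_j$ gives $R_{\min}=a\Gamma=\alpha_0R_{\rm EA}$. For $K=2$, concavity gives $R_{\min}=\min\{g_2(a,1-a),g_2(1-a,a)\}$.

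The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $T$ or on the parameter $L$ used below. We always take $T$ large, so that in particular $n\ge aT/2$.

## 3 THE ALGORITHMS

### 3.1 OCBA+ and OCBAR

Let $N_i(t),\bar X_i(t),S_i(t),D_i(t)$ describe design $i$ after $t$ runs in total, where $Kn\le t\le T$. Let $\hat b=\hat b(t)$ be the design with the largest sample mean. The estimated OCBA ratios are $\hat\alpha_i(t):=\beta_i/\sum_l\beta_l$, where
$$\beta_i:=\frac{S_i^2}{(\bar X_{\hat b}-\bar X_i)^2}\quad(i\ne\hat b),\qquad \beta_{\hat b}:=S_{\hat b}\Big(\sum_{i\ne\hat b}\frac{\beta_i^2}{S_i^2}\Big)^{1/2}.\tag{4}$$
They are almost surely well defined because the laws have no atoms.

OCBAR draws the next design at random from $\hat\alpha(t)$. OCBA+ simulates a maximizer of $\hat\alpha_i(t)/N_i(t)$. More generally, we call an algorithm a *tracking rule* if it simulates design $i$ at time $t\ge Kn$ only when
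$$N_i(t)\le2T\max_{Kn\le t'\le t}\hat\alpha_i(t').\tag{5}$$
OCBA+ is a tracking rule, since its maximizer satisfies $\hat\alpha_i/N_i\ge1/t$. So is the original OCBA with $n$ initial runs and a fixed increment $\Delta$, stopped at $T$ runs, which is "OCBA2" in Wu and Zhou 2018a. Indeed, it raises $N_i$ to $\lfloor\hat\alpha_iT'\rfloor$ for a working budget $T'\le T+K+\Delta$.

### 3.2 Capped Algorithms

A single output of order $\sqrt T$ changes a sample variance appreciably, but barely moves the mean absolute deviation. We therefore fix $M\ge1$ and define the *capped* version of each algorithm by replacing $S_i$ in (4) with
$$\tilde S_i:=\min\{S_i,\,MD_i\}.$$
The cap requires no knowledge of the location or scale of the outputs. Algorithms are uncapped unless we say otherwise.

## 4 CONVERGENCE ANALYSIS

In the most likely false selection, design 1 and a rival have nearly equal sample means. The ratios (4) then favor these two designs, and further runs tend to correct the error. However, a bystander with an inflated sample variance can absorb those runs. Section 4.1 shows that this costs nothing on the exponential scale unless the bystander is sub-Gaussian. Section 4.2 finds the order of the cost, and Section 4.3 treats the capped algorithms.

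### 4.1 The LD Rate of OCBA+ and OCBAR

**Theorem 1** Let Assumption 1 hold.

1. Every algorithm satisfies $\liminf_{T\to\infty}-T^{-1}\log\mathrm{PFS}(T)\ge R_{\min}$.
2. Suppose that $K\ge3$ and some bystander is not sub-Gaussian, or that $K=2$ and neither design is sub-Gaussian. Then OCBAR and every tracking rule satisfy
$$-\lim_{T\to\infty}\frac1T\log\mathrm{PFS}(T)=R_{\min}.$$

Part 1 is a sharper form of the union bound in Theorem 4 of Wu and Zhou 2018a. Part 2 says that no way of spending the last $(1-\alpha_0)T$ runs has a lower rate than OCBA's. The proof uses two lemmas.

**Lemma 1** Fix $j\ne1$ and integers $p,q\in[n,T]$. Put $y:=y_j(p,q)$ and $Z:=\bar X_{j,q}-\bar X_{1,p}$. Under $\mathbb Q$, let the outputs of designs 1 and $j$ be independent with laws $P_1^y$ and $P_j^y$. For $u\ge0$ and any event $A$ determined by the $p+q$ outputs in $Z$,
$$\mathbb P(Z\ge u,\,A)\le e^{-g_j(p,q)-cTu}\,\mathbb Q(A).\tag{6}$$
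Moreover,
$$g_j(p,q)-ng_j(1,1)\ge(p-n)I_1(y)+(q-n)I_j(y)\ge c(p+q-2n).\tag{7}$$

*Proof.* The first-order condition for $y$ is $\tau:=qI_j'(y)=-pI_1'(y)$. By (1), the likelihood ratio of these outputs is $d\mathbb P/d\mathbb Q=\exp\{-g_j(p,q)-\tau Z\}$. Since $q/p\in[a/2,2/a]$, the point $y$ stays in a compact subinterval of $(\mu_j,\mu_1)$. Hence $\tau\ge cT$ and $I_1(y),I_j(y)\ge c$. This gives (6), and (7) follows from $I_1(y)+I_j(y)\ge g_j(1,1)$. □

The next lemma moves a small mass far into the tail. Glynn and Juneja 2015 use a related perturbation to change a mean, with the divergence taken in the opposite direction.

**Lemma 2** Suppose that design $k$ is not sub-Gaussian, and let $x\in\mathcal X$. There are light-tailed laws $Q^\nu$, equivalent to $P_k$, whose means tend to $x$, whose variances tend to infinity, and for which $\limsup_{\nu\to\infty}\mathrm{KL}(Q^\nu\|P_k)\le I_k(x)$.

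*Proof.* There is a sequence $z_\nu\to\infty$ such that $H_\nu:=-\log\mathbb P(|X_{k1}|>z_\nu)=o(z_\nu^2)$. Note that $H_\nu\to\infty$. Let $\tilde P_\nu$ be $P_k$ conditioned on $\{|z|>z_\nu\}$. Then $\mathrm{KL}(\tilde P_\nu\|P_k)=H_\nu$, and Jensen's inequality with (2) gives $h\int|z|\,d\tilde P_\nu\le H_\nu+C$.

Put $\varepsilon_\nu:=1/(z_\nu\sqrt{H_\nu})$, so that $\varepsilon_\nu H_\nu\to0$ and $\varepsilon_\nu z_\nu^2\to\infty$. For large $\nu$, let $Q^\nu:=(1-\varepsilon_\nu)P_k^x+\varepsilon_\nu\tilde P_\nu$. Its mean tends to $x$, and its second moment is at least $\varepsilon_\nu z_\nu^2$. By convexity, its divergence from $P_k$ is at most $I_k(x)+\varepsilon_\nu H_\nu$. □

*Proof of Theorem 1.* For part 1, sum (6) with $u=0$ over the selected design $j$ and the final counts $(p,q)$ of designs 1 and $j$. There are at most $KT^2$ terms. If $K\ge3$, each has $g_j(p,q)\ge n\Gamma$. If $K=2$, then $p+q=T$, and concavity gives $g_2(p,q)\ge TR_{\min}-o(T)$.

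For part 2, consider an instance $Q=(Q_1,\dots,Q_K)$ of light-tailed laws, with $Q_i$ equivalent to $P_i$ and with a unique best design $j\ne1$. Let $\alpha_i(Q)>0$ be the ratios (4) at its true means and variances. All counts are at least $n$. The strong law therefore shows that, with $Q$-probability tending to one, design $j$ is selected and $\hat\alpha_i(t)\le\frac54\alpha_i(Q)$ for all $i$ and $t$. It follows that
$$\mathbb P_Q\big(N_i(T)\le n+3\alpha_i(Q)T\text{ for all }i\big)\to1.\tag{8}$$
For tracking rules this is a consequence of (5). For OCBAR it follows by comparison with binomial variables.

Lemma 1 of Kaufmann et al. 2016 implies that, for any event $F$ determined by the run of the algorithm,
$$\sum_i\mathbb E_Q[N_i(T)]\,\mathrm{KL}(Q_i\|P_i)\ge\mathbb P_Q(F)\log\frac1{\mathbb P(F)}-\log2.$$
Taking $F=\{\hat b(T)\ne1\}$ gives
$$\limsup_{T\to\infty}-\frac1T\log\mathrm{PFS}(T)\le\sum_i\Big(\limsup_{T\to\infty}\frac{\mathbb E_QN_i(T)}T\Big)\mathrm{KL}(Q_i\|P_i).\tag{9}$$

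Suppose that $K\ge3$. Choose a bystander $k$ that is not sub-Gaussian and a rival $j\ne k$. For small $\varepsilon>0$, take $Q_1=P_1^{x_j-\varepsilon}$ and $Q_j=P_j^{x_j+\varepsilon}$. Take $Q_k=Q^\nu$ from Lemma 2 with $x=\mu_k$, and leave the other laws unchanged. By (3), design $j$ is best for large $\nu$.

As $\nu\to\infty$, the weight $\beta_k$ grows like the variance of $Q^\nu$, the weight $\beta_j$ grows like its square root, and the other weights stay bounded. Thus $\alpha_1(Q),\alpha_j(Q)\to0$. By (8), the right side of (9) is at most
$$(a+3\alpha_1(Q))I_1(x_j-\varepsilon)+(a+3\alpha_j(Q))I_j(x_j+\varepsilon)+\mathrm{KL}(Q^\nu\|P_k).$$
Letting $\nu\to\infty$ and then $\varepsilon\downarrow0$ gives $a\Gamma=R_{\min}$.

If $K=2$, write $R_{\min}=aI_i(x)+(1-a)I_k(x)$, where $\{i,k\}=\{1,2\}$ and $x\in(\mu_2,\mu_1)$. Start from $(P_1^{x-\varepsilon},P_2^{x+\varepsilon})$ and replace the law of design $k$ by the sequence of Lemma 2 with the same limiting mean. Then $\alpha_i(Q)\to0$. In (9), use (8) for design $i$ and $N_k(T)\le T-n$ for design $k$, and take the same limits. □

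The proof uses the variance estimator only through its strong consistency. Hence part 2 holds for *every* estimator that is strongly consistent on light-tailed laws. Batches of a fixed size do not help either. By conditional Jensen's inequality, a batch mean is sub-Gaussian only if the outputs are.

### 4.2 The Gain from the Sequential Stage

**Theorem 2** Let Assumption 1 hold with $K\ge3$, and consider OCBAR or a tracking rule.

1. If every bystander is sub-Gaussian, then $\liminf_{T\to\infty}-T^{-1}\log\mathrm{PFS}(T)>R_{\min}$.
2. Let $1\le\gamma<2$ and $\lambda,\lambda'>0$. Suppose that every bystander satisfies $\mathbb P(|X_{k1}|>z)\le e^{-\lambda z^\gamma}$ for all large $z$, and that some bystander satisfies $\mathbb P(|X_{k1}|>z)\ge e^{-\lambda'z^\gamma}$ for all large $z$. Then, for large $T$,
$$e^{-CT^\rho}\le\frac{\mathrm{PFS}(T)}{\mathrm{PFS}_0(T)}\le e^{-cT^\rho},\qquad 
\rho=\begin{cases}\dfrac{3\gamma}{2\gamma+2}&\text{for tracking rules},\\[2mm]\dfrac{4\gamma}{3\gamma+2}&\text{for OCBAR}.\end{cases}$$
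The same bounds hold with $e^{-n\Gamma}$ in place of $\mathrm{PFS}_0(T)$.

Together with Theorem 1, part 1 shows that the sequential stage improves the LD rate *if and only if* every bystander is sub-Gaussian. In part 2, OCBAR has the larger $\rho$ for every $\gamma<2$, so the ratio of its PFS to that of OCBA+ tends to zero.

To treat both cases together, put $\kappa=2$ for tracking rules and $\kappa=3$ for OCBAR. Then $\rho=(\kappa+1)\gamma/(\kappa\gamma+2)\in[3/4,1)$, and $L=T^\rho$ solves
$$L^{2/\gamma}=T(T/L)^\kappa.\tag{10}$$

We begin with the upper bound on the PFS. For a rival $j$, let $\mathcal H_j$ be the event that $\bar X_{j,q}\ge\bar X_{1,p}$ for some $p,q\in[n,T]$. This event contains $\{\hat b(T)=j\}$ and depends only on the output sequences of designs 1 and $j$. By Lemma 1,
$$\mathbb P(\mathcal H_j)\le T^2e^{-n\Gamma}.\tag{11}$$
The next lemma shows that a false selection typically keeps these two designs nearly tied throughout the sequential stage.

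**Lemma 3** There are $\varepsilon_0,s_0,C_0>0$ with the following property. For a rival $j$ and $1\le L\le\varepsilon_0T$, let $\mathcal G_L$ be the event that, for all $t\in[Kn,T]$, $i\in\{1,j\}$ and $k\notin\{1,j\}$,

- (a) $N_1(T)+N_j(T)\le2n+L$;
- (b) $|\bar X_1(t)-\bar X_j(t)|\le C_0L/T$;
- (c) $D_i(t)\ge s_0$;
- (d) $\bar X_k(t)\le\bar X_i(t)-\eta$.

Then every algorithm satisfies $\mathbb P(\hat b(T)=j,\ \mathcal G_L^c)\le CT^2e^{-n\Gamma-cL}$.

*Proof.* Choose $\varepsilon_0\le1$ so that $|y_j(p,q)-x_j|\le\eta$ for all $p,q\in[n,n+\varepsilon_0T]$. Let $B$ be the event that $\bar X_{k,m}>\mu_k+\eta$ for some $k\notin\{1,j\}$ and $m\ge n$. It is independent of $\mathcal H_j$, so Chernoff's bound and (11) give $\mathbb P(\mathcal H_j\cap B)\le CT^2e^{-n\Gamma-cT}$.

Split $\{\hat b(T)=j\}$ according to the final counts $(p,q)$ of designs 1 and $j$, and use the notation of Lemma 1. If $p+q>2n+L$, then (6) and (7) give $\mathbb P(Z\ge0)\le e^{-n\Gamma-cL}$.

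Now let $p+q\le2n+L$. By (6), $\mathbb P(Z\ge L/T)\le e^{-n\Gamma-cL}$. Let $A$ be the event that, for both $(i,\ell)=(1,p)$ and $(i,\ell)=(j,q)$,
$$\max_{n\le m\le\ell}|\bar X_{i,m}-y|\le\eta,\qquad\sum_{r=n+1}^{\ell}|X_{ir}-y|\le C_1L,\qquad\sum_{r\le n/2}\min\{1,|X_{i,2r}-X_{i,2r-1}|\}\ge s_0T.$$
We bound the three failure probabilities under $\mathbb Q$, uniformly in $(p,q)$.

1. The first is at most $Ce^{-cT}$, by Chernoff's bound and (2).
2. The second sum has at most $L$ terms. By (2), it exceeds $C_1L$ with probability at most $C^Le^{-hC_1L}\le e^{-L}$, provided $C_1$ is large.
3. The terms of the third sum are independent and bounded. Their mean is a positive continuous function of $y\in\mathcal X$. For small $s_0$, Hoeffding's inequality gives a failure probability of at most $e^{-cT}$.

By (6), $\mathbb P(Z\ge0,A^c)\le Ce^{-n\Gamma-cL}$.

It remains to verify $\mathcal G_L$ on $\{0\le Z<L/T\}\cap A\cap B^c$ when the final counts are $(p,q)$. Condition (a) holds by assumption. For $n\le m\le\ell$,
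$$|\bar X_{i,m}-\bar X_{i,\ell}|=\frac1m\Big|\sum_{r=m+1}^\ell(X_{ir}-\bar X_{i,\ell})\Big|\le\frac{(C_1+\eta)L}n,$$
which gives (b) with $C_0=1+4(C_1+\eta)/a$. The triangle inequality gives $mD_{i,m}\ge\sum_{r\le n/2}|X_{i,2r}-X_{i,2r-1}|\ge s_0T$, which implies (c). Finally, $\bar X_i(t)\ge x_j-2\eta$, while $\bar X_k(t)\le x_j-3\eta$ by (3). This gives (d). Summing the error probabilities over $(p,q)$ completes the proof. □

We can now reduce the upper bound to a tail estimate for the bystanders' variances.

**Lemma 4** Consider OCBAR or a tracking rule, capped or not. Let $V$ be the largest of the variance estimates ($S_{k,m}^2$, or $\tilde S_{k,m}^2$ if capped) over bystanders $k$ and $n\le m\le T$. There is $c_1>0$ such that, for $1\le L\le\min\{\varepsilon_0,(1-\alpha_0)/4\}\,T$,
$$\mathrm{PFS}(T)\le CT^2e^{-n\Gamma}\Big[e^{-cL}+\mathbb P\big(V>c_1(T/L)^\kappa\big)\Big].$$

*Proof.* By Lemma 1, an inferior design that is not a rival is selected with probability at most $T^2e^{-n\Gamma-cT}$. Fix a rival $j$, and let $V_j\le V$ be the maximum restricted to $k\notin\{1,j\}$. It is independent of $\mathcal H_j$. By (11) and Lemma 3, it suffices to bound the probability of
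$$E:=\{\hat b(T)=j\}\cap\mathcal G_L\cap\{V_j\le c_1(T/L)^\kappa\}.$$

On $E$, the observed best design always belongs to $\{1,j\}$. Both $S_i$ and $\tilde S_i$ are at least $D_i$, so the other member of the pair has weight at least $(s_0T/(C_0L))^2$. Each design outside the pair has weight at most $V_j/\eta^2$. With $C_2:=KC_0^2/(s_0\eta)^2$, we obtain at all times
$$\frac{\sum_{k\notin\{1,j\}}\hat\alpha_k(t)}{\hat\alpha_1(t)+\hat\alpha_j(t)}\le C_2c_1(T/L)^{\kappa-2}.\tag{12}$$

For a tracking rule, choose $c_1$ with $C_2c_1<a/4$. By (5), no design outside the pair is simulated after the initial stage. Thus, on $E$,
$$N_1(T)+N_j(T)-2n=T-Kn\ge(1-\alpha_0)T.\tag{13}$$
This contradicts (a), so $E$ is empty.

For OCBAR, choose $c_1$ with $C_2c_1\le(1-\alpha_0)/4$, and put $\pi:=2L/(T-Kn)\le1/2$. The right side of (12) is at most $1/(2\pi)$, so $\hat\alpha_1(t)+\hat\alpha_j(t)\ge\pi$ on $E$.

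Realize the draws by independent uniform variables $U_t$, independent of all outputs, so that a member of the pair is drawn exactly when $U_t\le\hat\alpha_1(t)+\hat\alpha_j(t)$. On $E$, condition (a) forces $\#\{t:U_t\le\pi\}\le L$. This count is binomial with mean $2L$ and is independent of $\mathcal H_j$. Chernoff's bound and (11) give $\mathbb P(E)\le T^2e^{-n\Gamma-L/4}$. □

The required tail estimate is an instance of the classical principle of a single large jump (Nagaev 1969).

**Lemma 5** Let $1\le\gamma\le2$, and suppose that $\mathbb P(|X_{k1}|>z)\le e^{-\lambda z^\gamma}$ for large $z$. There is $v_0$ such that
$$\mathbb P\Big(\max_{n\le m\le T}S_{k,m}^2>v\Big)\le2T\exp\{-c(Tv)^{\gamma/2}\},\qquad v\ge v_0.$$

*Proof.* Put $Y_r:=X_{kr}^2$ and $u:=(n-1)v$. The event implies $\sum_{r\le T}Y_r>u$. Some $Y_r$ exceeds $u$ with probability at most $Te^{-\lambda u^{\gamma/2}}$.

Let $\theta:=\frac\lambda2u^{\gamma/2-1}$ and $\zeta:=\mathbb E[Y_1\exp(\frac\lambda2Y_1^{\gamma/2})]<\infty$. On $\{Y_1\le u\}$ we have $\theta Y_1\le\frac\lambda2Y_1^{\gamma/2}$. The inequality $e^w\le1+we^w$ then gives $\mathbb E\exp(\theta Y_1\mathbf 1\{Y_1\le u\})\le1+\theta\zeta$. Hence the truncated sum exceeds $u$ with probability at most $e^{-\theta(u-\zeta T)}$. If $v_0$ is large enough that $u\ge2\zeta T$, this is at most $\exp(-\lambda u^{\gamma/2}/4)$. □

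For the lower bound on the PFS we follow Wu and Zhou 2018a in constructing an event that freezes designs after initialization. Their event uses an underestimated variance of the frozen design, which is exponentially unlikely once $n$ is linear in $T$. Ours uses one outlier in a third design.

*Proof of Theorem 2.* For part 1, apply Lemma 4 with $L=\varepsilon T$, where $\varepsilon$ is small enough that $L$ is admissible and $c_1\varepsilon^{-\kappa}\ge v_0$. Lemma 5 with $\gamma=2$ gives $\mathrm{PFS}(T)\le CT^3e^{-n\Gamma-cT}$.

For part 2, take $L=T^\rho$. Lemmas 4 and 5, together with (10), give $\mathrm{PFS}(T)\le e^{-n\Gamma-cL}$ for large $T$.

For the reverse bound, let $k$ be a bystander satisfying the lower bound on the tail, and let $j\ne k$ be a rival. Put $z:=\xi L^{1/\gamma}=o(T)$, where the constant $\xi\ge1$ is chosen below. For a large constant $s_1$, define
$$\begin{aligned}
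E_1&:=\Big\{\big|\bar X_{1,n}-x_j+\tfrac LT\big|\le\tfrac L{2T},\ \ \big|\bar X_{j,n}-x_j-\tfrac LT\big|\le\tfrac L{2T},\ \ \max\{S_{1,n},S_{j,n}\}\le s_1\Big\},\\
E_2&:=\{z<|X_{k1}|\le\eta n/2\},\\
E_3&:=\Big\{\Big|\frac1m\sum_{r=2}^mX_{kr}-\mu_k\Big|\le\frac\eta2\ \ \forall m\ge n\Big\}\cap\big\{\bar X_{l,m}\le\mu_l+\eta\ \ \forall m\ge n,\ l\notin\{1,j,k\}\big\}.
\end{aligned}$$
These events are independent, and we bound their probabilities in turn.

1. $E_1$: Tilt the first $n$ outputs of designs 1 and $j$ to the means $x_j-L/T$ and $x_j+L/T$. Since $L/\sqrt T\to\infty$, the inequalities of Chebyshev and Markov, with (2), show that $E_1$ has tilted probability at least $1/2$. By (1), the likelihood ratio of the original law to the tilted law on $E_1$ is at least
$$\exp\{-nI_1(x_j-L/T)-nI_j(x_j+L/T)-CL\}.$$
The rate functions are Lipschitz on $\mathcal X$, so $\mathbb P(E_1)\ge e^{-n\Gamma-CL}$.
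2. $E_2$: By (2), $\mathbb P(E_2)\ge e^{-\lambda'\xi^\gamma L}-Ce^{-h\eta n/2}$. As $L=o(T)$, this is at least $\frac12e^{-\lambda'\xi^\gamma L}$ for large $T$.
3. $E_3$: The strong law gives $\mathbb P(E_3)\to1$.

Suppose that all three events occur. Then $|\bar X_{k,m}-\mu_k|\le\eta$ for $n\le m\le T$, and (10) gives
$$S_{k,m}^2\ge\frac{(X_{k1}-\bar X_{k,m})^2}T\ge\frac{z^2}{4T}=\frac{\xi^2}4(T/L)^\kappa.$$

Consider a time at which $N_1=N_j=n$. Design $j$ is then the observed best. Its lead over design 1 is at least $L/T$, its lead over every other design is at least $\eta$, and its lead over design $k$ is bounded. Writing $W:=\sum_{l\notin\{1,j\}}\beta_l$, we obtain from (4)
$$W\ge c\xi^2(T/L)^\kappa,\qquad\beta_1\le s_1^2(T/L)^2,\qquad\beta_j\le s_1^2(T/L)^2+s_1\sqrt W/\eta.$$
Since $\kappa/2\ge\kappa-2$, it follows that
$$\hat\alpha_1+\hat\alpha_j\le\frac{\beta_1+\beta_j}W\le\frac{C_3}\xi(L/T)^{\kappa-2},\tag{14}$$
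where $C_3$ does not depend on $\xi$. Fix $\xi>\max\{1,4C_3/a\}$.

For a tracking rule, (5), (14) and induction on $t$ show that designs 1 and $j$ are never simulated again. For OCBAR, conditionally on the output sequences, the same happens with probability at least $(1-L/T)^T\ge e^{-2L}$. In either case design $j$ is then selected. Multiplying the bounds gives $\mathrm{PFS}(T)\ge e^{-n\Gamma-CL}$.

Finally, Lemma 1 gives $\mathrm{PFS}_0(T)\le Ke^{-n\Gamma}$. The estimate for $E_1$ also holds with $L=T^{2/3}$, and gives $\mathrm{PFS}_0(T)\ge\exp(-n\Gamma-CT^{2/3})$. As $\rho>2/3$, we may replace $e^{-n\Gamma}$ by $\mathrm{PFS}_0(T)$. □

The proof explains the difference between the algorithms. OCBA+ counts the initial runs toward its targets, so it abandons the pair once their ratios fall below a constant. OCBAR keeps drawing the pair, and their ratios must fall to order $L/T$ before freezing becomes likely enough. That takes a larger outlier.

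### 4.3 Convergence Rate of the Capped Algorithms

Let $J$ be the smallest of the numbers $I_1(x_j)$ and $I_j(x_j)$ over all rivals $j$.

**Theorem 3** Let Assumption 1 hold with $K\ge3$, and consider capped OCBAR or a capped tracking rule.

1. For every $\alpha_0\in(0,1)$ and $M\ge1$, we have $\liminf_{T\to\infty}-T^{-1}\log\mathrm{PFS}(T)>R_{\min}$.
2. If every design has kurtosis at most $M^2$, the cap does not change the limit of the estimated ratios.
3. If $J>\Gamma/K$, a capped tracking rule satisfies $\liminf_{T\to\infty}-T^{-1}\log\mathrm{PFS}(T)>R_{\rm EA}$ for all $\alpha_0$ close enough to one.

Part 3 recovers the kind of improvement over equal allocation found by Li and Wan 2026, here with two-moment ratios and no parametric model.

*Proof.* For $n\le m\le T$ we have $\tilde S_{k,m}\le(2M/n)\sum_{r\le T}|X_{kr}|$. By (2), there is $v_1$ with $\mathbb P(V>v_1)\le Ce^{-cT}$. Part 1 follows from Lemma 4 with $L=\varepsilon T$ and $\varepsilon$ small.

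For part 2, put $Y:=X_{i1}-\mu_i$. Hölder's inequality gives $\sigma_i^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$, so $\sigma_i\le M\,\mathbb E|Y|$. Since $D_{i,m}\to\mathbb E|Y|$ almost surely, $\tilde S_{i,m}\to\sigma_i$.

For part 3, let $\alpha_0\ge1/2$. The constants in Lemmas 1 and 3, in the tracking case of Lemma 4 and in the bound on $V$ depend on $\alpha_0$ only through a lower bound on $n/T$. We may use the bound $1/(4K)$ throughout. Fix $\varepsilon\le\varepsilon_0$ with $c_1\varepsilon^{-2}\ge v_1$, independently of $\alpha_0$, and repeat the proof of Lemma 4 with $L=\varepsilon T$.

The event $E$ need no longer be empty, but (13) still holds on it. All other contributions total at most $CT^2e^{-n\Gamma-cT}$, with $c$ independent of $\alpha_0$.

Fix $J'\in(\Gamma/K,J)$. If $\alpha_0$ is close to one, all possible final counts have $q/p$ close to one. Then $I_1(y),I_j(y)\ge J'$ in (7). Summing (6) over the counts allowed by (13) gives $\mathbb P(E)\le T\exp\{-n\Gamma-(1-\alpha_0)J'T\}$. The rate is therefore at least
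$$a\Gamma+\min\{c,(1-\alpha_0)J'\}.$$
For $\alpha_0$ close to one, this exceeds $a\Gamma+(1-\alpha_0)\Gamma/K=R_{\rm EA}$. □

## 5 AN EXAMPLE

Take three exponential designs with means $2$, $1$ and $1/2$, so that $I_i(x)=x/\mu_i-1-\log(x/\mu_i)$. Design 2 is the only rival, with $x_2=4/3$ and $\Gamma=\log(9/8)$. Design 3 is the only bystander. The theorems give the following conclusions.

1. Equal allocation has rate $\Gamma/3\approx0.0393$. With $\alpha_0=0.2$, the value used in Wu and Zhou 2018a, OCBA+, OCBAR and OCBA2 all have rate $\Gamma/15\approx0.0079$. As the target PFS tends to zero, they need five times the budget of equal allocation.
2. The last $0.8T$ runs are worth only $\Theta(T^{3/4})$ equally allocated runs under OCBA+ and OCBA2, and $\Theta(T^{4/5})$ under OCBAR.
3. The collapse is caused by the tail of the worst design. If design 3 is replaced by a normal design with the same mean and variance, the rate strictly increases.
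4. Here $J=\frac13-\log\frac43\approx0.0457>\Gamma/3$. Thus OCBA+ has a lower rate than equal allocation for every $\alpha_0<1$, while capped OCBA+ has a higher rate for $\alpha_0$ close to one.

These conclusions are asymptotic. We have not identified the constants multiplying $T^\rho$ or the budgets at which the effects become visible, and the range of $\alpha_0$ in the last item depends on the instance.
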